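\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Mean Estimation at the Communication Threshold:\\ Alphabet Size, Bias, and Accuracy Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean estimation on the Euclidean unit ball of $\R^d$ when all $n$ clients use the same $\eps_0$-locally private mechanism and share no randomness, as in the shuffled model of federated learning. With $d$ output symbols no estimator improves on zero, while $O(d)$ symbols give the optimal rate. We ask what can be done with $d+k$ symbols, $1\le k\le d$. For $\eps_0\le1$, we show that a small root mean squared error $\alpha$ takes
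\[
n=\frac{d}{\alpha^2\eps_0^2}\Big(\frac dk\Big)^{1-\Theta(\alpha)}
\]
clients, up to a factor $O(\min\{k,\ln(ed/k)\})$. Thus the exponent of the dimension depends on the accuracy. Unbiased mechanisms need exponent $1$ in place of $1-\Theta(\alpha)$, however their messages are decoded, so they can be polynomially suboptimal. For $d+1$ symbols we find the minimax risk up to absolute constants for every $n$, $d$ and privacy level, including no privacy. The upper bound applies a power law to each coordinate and inverts it after aggregation. The lower bound holds for arbitrary encoders and decoders. It applies the Borsuk--Ulam theorem to conditioned Gaussian measures at every dyadic scale between $k$ and $d$.
\end{abstract}

\section{Introduction}

Suppose that $n$ clients hold vectors $x_1,\dots,x_n$ in the unit ball $\B=\{x\in\R^d:\|x\|_2\le1\}$, for example clipped gradients, and that a server wants their mean. In the formulation of Girgis, Data, Diggavi, Kairouz and Suresh~\cite{GDDKS}, the clients face three constraints: {\sf (i)} each message is $\eps_0$-locally differentially private (LDP); {\sf (ii)} it belongs to an alphabet of $M=2^b$ symbols; and {\sf (iii)} all clients run the same mechanism, using private randomness only. The third constraint lets the server decode after a shuffler has removed the identities of the senders.

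Under these constraints there is a threshold near $b=\log_2d$. If $M<d$, a decoder that averages the individually decoded messages does no better than the constant estimate zero~\cite[Theorem~4]{GDDKS}. If $M$ is a suitable constant multiple of $d$ and $\eps_0\le1$, Kashin's representation gives the mean squared error $O(d/(n\eps_0^2))$, which is optimal even with unlimited communication~\cite{FGV,CKO,DJW}. We ask how the risk passes from one behavior to the other:
\begin{center}
\emph{What is the minimax risk with $M=d+k$ symbols, for $1\le k\le d$?}
\end{center}
For every $d$, the least integer budget $b$ that permits consistent estimation falls in this range. The number $M$ is also the length of the histogram that the server receives from the shuffler.

One might expect a risk of the form $\min\{1,V/n\}$, with a variance $V$ that decreases as $k$ grows. This is the answer for unbiased mechanisms, but it is not the minimax answer. We prove the following.
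\begin{itemize}
\item With $d+1$ symbols, the minimax root mean squared error is of order
\begin{equation}\label{eq:k1}
\min\left\{1,\ \frac1{\ln(ed)}\ln\Big(1+\frac{d\ln(ed)}{\sqrt n\,\min\{\eps_0,1\}}\Big)\right\}
\end{equation}
for all $n,d\ge1$ and $\eps_0\in(0,\infty]$. For $\eps_0=1$, it improves only logarithmically as $n$ grows from $d$ to $d^2$.
\item For $\eps_0\le1$ and every $k$ and $n$, we determine the risk within a factor $O(\min\{k,\ln(ed/k)\})$. We determine it within a constant throughout the range of logarithmic decay, and also for large $n$. The factor remains open in an intermediate range of $n$; see Corollary~\ref{cor:general}.
\item For $\eps_0\le1$ we determine, within a constant, the best risk obtainable from an unbiased mechanism with any decoder. At a fixed small accuracy, such mechanisms need more clients than necessary by a power of $d/k$.
\end{itemize}

\subsection{Related Work}

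\subsubsection{Communication-Limited Private Estimation}
Duchi, Jordan and Wainwright~\cite{DJW} found the rate $d/(n\eps_0^2)$ without a communication constraint. Feldman, Guzm\'an and Vempala~\cite{FGV} used Kashin's representation to estimate a Euclidean mean from $2d$ statistical queries. Chen, Kairouz and \"Ozg\"ur~\cite{CKO} used it to obtain optimal privacy-communication trade-offs with shared randomness. For $\eps_0\le1$, the private-randomness version of their scheme has $O(d)$ symbols. Acharya and Sun~\cite{AS} proved a threshold on the alphabet size for symmetric distribution estimation.

The closest earlier scheme is the simplex quantizer of Gandikota, Kane, Maity and Mazumdar~\cite{GKMM}. It is unbiased, has $d+1$ symbols, and has error $O(d^2/n)$ at a constant privacy level. Our results show that this order is optimal among unbiased mechanisms and can be beaten by biased ones. On the converse side, a theorem of Tikhomirov~\cite{Tik} implies that an unbiased quantizer with $d+k$ points has a point of norm $\Omega(d/\sqrt k)$. This concerns the largest codeword, and does not bound the risk of a general scheme. For $M>d$ we know of no earlier lower bound on that risk beyond the unconstrained one.

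\subsubsection{Geometry of Banach Spaces}
Compressing a signal by a nonlinear map and expanding it afterwards is the classical technique of companding~\cite{Ben}. Our power law is the Mazur map from $\ell_2$ to $\ell_q$. Its near-linearity for $q$ close to $2$ is the phenomenon behind Kadets' theorem that $\ell_q$ tends to $\ell_2$ in the Kadets distance (see Kalton and Ostrovskii~\cite{KO}), and behind the Kalton--Peck space~\cite{KP}.

Our lower bound iterates an approximate parallelogram law over dyadic scales, an idea that goes back to Enflo, Lindenstrauss and Pisier~\cite{ELP}. The new difficulty is that the $k$ spare symbols let the law fail in directions that need not form a subspace. We remove these directions with an elementary inequality in the spirit of the waist inequalities of Gromov and Klartag~\cite{Gro,Kla}. The logarithm for unbiased mechanisms comes from packing sparse vectors, as in lower bounds for Gelfand widths~\cite{GG,FPRU}.

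\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} gives the model and the quoted tools, and Section~\ref{sec:main} states the results. The lower bounds are proved in Section~\ref{sec:lower}, apart from one lemma proved in Appendix~\ref{app:linear}. Section~\ref{sec:upper} gives the mechanism and its analysis. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. A \emph{cube of radius $\rho$} in $\R^m$ is a translate of $[-\rho,\rho]^m$, and $\delta_x$ is the point mass at $x$.

\subsection{Symmetric Schemes and Minimax Risk}

\begin{defn}[Scheme]
A \emph{mechanism} is a Markov kernel $Q(y|x)$ from $\B$ to an alphabet of size $M$. It is $\eps_0$-LDP if $Q(y|x)\le e^{\eps_0}Q(y|x')$ for all $x,x',y$. The value $\eps_0=\infty$ means that there is no privacy constraint. A \emph{scheme} consists of a mechanism, which each client applies independently, and an arbitrary, possibly randomized, decoder $\hat x(y_1,\dots,y_n)$.
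\end{defn}

Following~\cite{GDDKS}, we consider the worst-case and the probabilistic minimax risks
\[
r=\inf\ \sup_{x_1,\dots,x_n\in\B}\E\Big\|\hat x-\frac1n\sum_{i=1}^nx_i\Big\|_2^2,
\qquad
R=\inf\ \sup_P\E\|\hat x-\mu_P\|_2^2 .
\]
The infima are over $\eps_0$-LDP schemes with $M$ symbols. In $R$, the inputs are i.i.d.\ from a distribution $P$ on $\B$ with mean $\mu_P$. The zero estimate shows that $r,R\le1$. Unless qualified, the \emph{risk} of a scheme is its probabilistic risk.

\begin{lemma}\label{lem:rR}
If $\eps_0\le1$, the risk of any scheme is at most $9$ times its worst-case risk. In particular, $R\le9r$.
\end{lemma}
\begin{proof}
Let the worst-case risk be $\alpha^2$. Draw the inputs independently and uniformly from $\{\pm e_1\}$. Given the messages, the signs are independent, and each takes either value with probability at least $1/(1+e)$. Each therefore has conditional variance at least $1/4$, and $\alpha^2\ge1/(4n)$. For i.i.d.\ inputs from any $P$, the empirical mean is within $n^{-1/2}$ of $\mu_P$ in root mean square. So the risk is at most $(\alpha+n^{-1/2})^2\le9\alpha^2$.
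\end{proof}

\subsection{Geometric Tools}

We use the following published results. We write $\gamma$ for the standard Gaussian measure in the relevant dimension.
\begin{itemize}
\item \textbf{Borsuk--Ulam}~\cite{Mat}. Every odd continuous map $S^m\to\R^m$ has a zero.
\item \textbf{Caffarelli's contraction theorem}~\cite{Caf}. For a convex body $A\subset\R^s$, the Brenier map $T:\R^s\to A$ that transports $\gamma$ to $\gamma(\cdot\,|A)$ is $1$-Lipschitz. If $A=-A$, then $T$ is odd, by uniqueness of the Brenier map.
\item \textbf{Blaschke--Santal\'o}~\cite{Pis}. A symmetric convex body $A\subset\R^m$ and its polar satisfy $\vol(A)\vol(A^\circ)\le(2\pi e/m)^m$.
\item \textbf{Garnaev--Gluskin}~\cite{GG}. For $1\le j\le d$ there is a $j$-dimensional subspace of $\R^d$ whose $\ell_\infty$-distance from each $a\in\R^d$ is at most $C\min\{1,\sqrt{\ln(ed/j)/j}\}\,\|a\|_2$.
\item \textbf{Kashin's representation}~\cite{Kas,LV}. For $j\ge1$ there is a $j\times2j$ matrix $U$ with orthonormal rows such that each $a\in\R^j$ equals $Uz$ for some $z$ with $\|z\|_\infty\le C\|a\|_2/\sqrt j$.
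\end{itemize}

\begin{lemma}[Volumetric Covering]\label{lem:vol}
If a symmetric convex body $K\subset\R^m$ contains a set $F$ and the cube $[-\rho,\rho]^m$, then $F$ is covered by at most $\vol(K)/\rho^m$ cubes of radius $2\rho$.
\end{lemma}
\begin{proof}
Take a maximal subset of $F$ with pairwise $\ell_\infty$-distances larger than $2\rho$. The cubes of radius $2\rho$ around its points cover $F$. Those of radius $\rho$ are disjoint and lie in $2K$.
\end{proof}

\section{Main Results}\label{sec:main}

We first locate the threshold exactly. For the Euclidean ball and the risk $R$, this extends \cite[Theorem~4]{GDDKS} to arbitrary decoders, a case left open there.

\begin{theorem}[Below the Threshold]\label{thm:below}
If $M\le d$, then $R=1$ for every $n$ and every $\eps_0\in(0,\infty]$.
\end{theorem}

From now on, unless stated otherwise, $M=d+k$ with $1\le k\le d$. We use the notation
\[
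N=n\min\{\eps_0^2,1\},\qquad L=\ln\frac{ed}k,\qquad \kappa=\min\{k,L\},\qquad \lambda=\frac\kappa k,\qquad t=\frac{d^2}{kN},
\]
\[
\Psi(s)=\min\Big\{1,\ \frac{\ln(1+L\sqrt s)}L\Big\}.
\]
Note that $L\ge1$, $kL\le d$, and $1/k\le\lambda\le1$.

\begin{theorem}[Arbitrary Schemes]\label{thm:lower}
For every $n$ and every $\eps_0\le1$, we have $\sqrt R\gtrsim\Psi(t)$. If $k=1$, this holds for every $\eps_0\in(0,\infty]$.
\end{theorem}

Call a mechanism \emph{nearly unbiased} if some function $g$ from its alphabet to $\R^d$ satisfies $\|\sum_yQ(y|x)g(y)-x\|_2\le1/4$ for all $x\in\B$. Call it \emph{unbiased} if this holds with $0$ in place of $1/4$. The decoder is not required to use $g$.

\begin{theorem}[Unbiased Mechanisms and Large Samples]\label{thm:linear}
Let $\eps_0\le1$. Every scheme with a nearly unbiased mechanism has risk at least $c\min\{1,\kappa t\}$. For unrestricted schemes, $R\gtrsim\min\{1/d,\kappa t\}$.
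\end{theorem}

\begin{theorem}[Achievability]\label{thm:upper}
For every $n$ and every $\eps_0\le1$, we have $\sqrt r\lesssim\Psi(\kappa t)$. There is also a scheme with an unbiased mechanism and worst-case risk at most $C\min\{1,\kappa t\}$.
\end{theorem}

We prove Theorems~\ref{thm:below}--\ref{thm:linear} in Section~\ref{sec:lower}. Theorem~\ref{thm:upper} and the next two corollaries are proved in Section~\ref{sec:upper}.

\begin{corollary}[The Smallest Alphabet]\label{cor:k1}
For $M=d+1$, all $n,d\ge1$ and all $\eps_0\in(0,\infty]$, $\sqrt R$ is within absolute constant factors of \eqref{eq:k1}.
\end{corollary}

\begin{corollary}[General $k$]\label{cor:general}
Let $\eps_0\le1$.
\begin{enumerate}
\item Both $r$ and $R$ lie between $c\,\Psi(\kappa t)^2/\kappa$ and $C\,\Psi(\kappa t)^2$. They are of order $\Psi(\kappa t)^2$ if $N\le Ld^2/k$ or $N\ge\kappa d^3/k$.
\item For $0<\alpha\le c$, the least $n$ for which $R\le\alpha^2$ satisfies
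\[
\frac d{\alpha^2\eps_0^2}\Big(\frac dk\Big)^{1-C\alpha}\ \lesssim\ n\ \lesssim\ \kappa\,\frac d{\alpha^2\eps_0^2}\Big(\frac dk\Big)^{1-c\alpha}.
\]
With nearly unbiased mechanisms, it is of order $\kappa d^2/(k\alpha^2\eps_0^2)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Slow Decay]
Take $k=1$, $\eps_0\le1$ and $d$ large. If $N=d^{\,p}$ for a fixed $p\in[1,2)$, then $\sqrt R\asymp2-p$. At $N=d^2$ we have $\sqrt R\asymp\ln\ln d/\ln d$, while every unbiased mechanism still has constant error. The parametric rate $R\asymp d^2/N$ begins at $N\asymp d^2\ln^2d$.
\end{remark}

\begin{remark}[Shuffling]
Our decoders use only the histogram of the messages, so privacy amplification by shuffling applies to them as in~\cite{GDDKS}. Since Corollary~\ref{cor:k1} includes $\eps_0=\infty$, its lower bound covers every symmetric, private-randomness, single-message shuffled protocol with $d+1$ symbols, whatever its privacy guarantee.
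\end{remark}

\section{Lower Bounds}\label{sec:lower}

Throughout this section we fix a scheme with risk at most $\alpha^2$, where $\alpha>0$. By Jensen's inequality, $\|\E\hat x-\mu_P\|_2\le\alpha$ for every $P$. Hence
\begin{equation}\label{eq:twopoint}
\|\mu_P-\mu_{P'}\|_2\le2\alpha\quad\text{whenever $P$ and $P'$ induce the same law on the alphabet.}
\end{equation}

\subsection{Lower Bound for $M\le d$: Proof of Theorem~\ref{thm:below}}

Fix $\beta\in(0,1)$. Cover $S^{d-1}$ by finitely many open balls of radius $\beta$ with centers $u_i\in S^{d-1}$, and let $\{\chi_i\}$ be a subordinate continuous partition of unity. For $u\in S^{d-1}$, the distribution $P_u=\sum_i\chi_i(u)\delta_{u_i}$ has mean within $\beta$ of $u$. Its message law is continuous in $u$ and lies in an affine space of dimension $M-1\le d-1$. By Borsuk--Ulam, $P_u$ and $P_{-u}$ induce the same law for some $u$. Then \eqref{eq:twopoint} gives $\alpha\ge1-\beta$. Letting $\beta\to0$ proves the theorem. \qed

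\subsection{From Schemes to Covering Numbers}

Let $\eps=\min\{\eps_0,1\}$ and $\pi=Q(\cdot|0)$. If $\eps_0\le1$, privacy and the inequality $e^\eps-1\le2\eps$ let us write
\begin{equation}\label{eq:profile}
Q(y|x)=\pi_y\big(1+2\eps f_y(x)\big),\qquad f:\B\to[-1,1]^M,
\end{equation}
where $f_y=0$ if $\pi_y=0$. This is the only use of privacy in this section.

\begin{defn}
A map $f$ on $\B$ is \emph{$\eta$-faithful} if, for all finite families $x_i\in\B$ and $a_i\in\R$ with $\sum_i|a_i|\le1$,
\[
\sum_ia_if(x_i)=0\quad\Longrightarrow\quad\Big\|\sum_ia_ix_i\Big\|_2\le\eta .
\]
\end{defn}

The map $x\mapsto Q(\cdot|x)-\pi$ is $2\alpha$-faithful, and therefore so is the map $f$ in \eqref{eq:profile}. To see this, let $P_\pm$ put mass $\max\{\pm a_i,0\}$ at each $x_i$ and the remaining mass at $0$, and apply \eqref{eq:twopoint}.

We will show that a faithful map with few coordinates has a small image. The next lemma converts this into a lower bound on the risk.

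\begin{lemma}\label{lem:fano}
Suppose that \eqref{eq:profile} holds and that $f(\B)$ is covered by at most $e^{C_0d}$ cubes of radius $\rho$. Then $\alpha\ge c_0\min\{1,\rho^{-1}\sqrt{d/N}\}$, where $c_0>0$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Let $\beta=e^{-C_0-3}$ and $p=4\alpha/\beta$. We may assume that $p\le1/2$. The ball $\B$ contains at least $\beta^{-d}$ points with pairwise distances at least $\beta$. Among them is a set $\Theta$ of at least $e^{3d}$ points that $f$ maps into a single cube.

For $x\in\Theta$, let $P_x=(1-p)\delta_0+p\delta_x$. The means of these distributions are at least $4\alpha$ apart. By Markov's inequality, the scheme identifies $x$ with probability at least $3/4$. The message law is $q_x=\pi(1+2\eps pf(x))$, and $q_x\ge(1-p)\pi\ge\pi/2$. Thus, for $x,x'\in\Theta$,
\[
\mathrm{KL}(q_x\|q_{x'})\le\chi^2(q_x\|q_{x'})\le\sum_y2\pi_y(4\eps p\rho)^2=32\eps^2p^2\rho^2 .
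\]
Fano's inequality gives $32Np^2\rho^2\ge\frac34\ln|\Theta|-\ln2\ge d$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:HB}
If $f:\B\to[-1,1]^M$ is $\eta$-faithful, then for every $u\in\R^d$ there is $v\in\R^M$ such that $|\ip ux-\ip v{f(x)}|\le\eta\|u\|_2$ for all $x\in\B$.
\end{lemma}
\begin{proof}
Let $K\subset\R\times\R^M$ be the absolutely convex hull of the points $(\ip ux,f(x))$, $x\in\B$. The gauge of $K$ is a norm on its span $W$. By faithfulness, the first-coordinate functional $\xi$ has norm at most $\eta\|u\|_2$ on $W_0=W\cap(\R\times\{0\})$. By Hahn--Banach, $\xi|_{W_0}$ extends to a functional $\xi'$ on $W$ with the same bound. Since $\xi-\xi'$ vanishes on $W_0$, it is a linear function $\ip v\cdot$ of the last $M$ coordinates. Now evaluate $\xi'$ at $(\ip ux,f(x))$.
\end{proof}

\subsection{Lower Bound for Arbitrary Schemes: Proof of Theorem~\ref{thm:lower}}

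Let $f:\B\to[-1,1]^{d+k}$ be $\eta$-faithful, with $0<\eta\le1/4$. We do not assume that $f$ is continuous. Define two seminorms on $\R^{d+k}$:
\[
\|v\|_*=\sup_{x\in\B}|\ip v{f(x)}|,\qquad
J(v)=\min_{u\in\R^d}\ \sup_{x\in\B}|\ip v{f(x)}-\ip ux| .
\]
They satisfy $J(v)\le\|v\|_*\le\|v\|_1$. The seminorm $J$ measures how far the statistic $\ip v{f(x)}$ is from a linear function of $x$. Where $J$ is small, $\|\cdot\|_*$ obeys an approximate parallelogram law.

\begin{lemma}\label{lem:par}
If $\|v\|_*,\|v'\|_*\le\varphi$ and $J(v),J(v')\le\beta\varphi$, then $\min_\pm\|v\pm v'\|_*\le\sqrt2(1+3\beta)\varphi$.
\end{lemma}
\begin{proof}
Let $u,u'$ attain $J(v),J(v')$. Their Euclidean norms are at most $(1+\beta)\varphi$, so $\|u\pm u'\|_2\le\sqrt2(1+\beta)\varphi$ for one choice of sign. For that sign, $\|v\pm v'\|_*\le\sqrt2(1+\beta)\varphi+2\beta\varphi\le\sqrt2(1+3\beta)\varphi$.
\end{proof}

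The number of spare coordinates enters through the following lemma, in which we also allow $k=0$.

\begin{lemma}\label{lem:BU}
For every odd continuous map $h:S^k\to\R^{d+k}$, there is $z\in S^k$ with $J(h(z))\le4\eta\|h(z)\|_*$.
\end{lemma}
\begin{proof}
Take points $u_i$ and a partition of unity $\{\chi_i\}$ on $S^{d-1}$ as in the proof of Theorem~\ref{thm:below}, with radius $\eta$. Let $v_i$ be the vector that Lemma~\ref{lem:HB} assigns to $u_i$. Put
\[
V(u)=\frac12\sum_i\big(\chi_i(u)-\chi_i(-u)\big)v_i\qquad(u\in S^{d-1}),
\]
and extend $V$ homogeneously to $\R^d$. Then $V$ is odd and continuous, and $|\ip ux-\ip{V(u)}{f(x)}|\le2\eta\|u\|_2$ for all $x\in\B$. Consequently,
\begin{equation}\label{eq:V}
\|V(u)\|_*\ge\tfrac12\|u\|_2,\qquad J(V(u))\le2\eta\|u\|_2\le4\eta\|V(u)\|_* .
\end{equation}
Extend $h$ homogeneously to $\R^{k+1}$. The odd continuous map $(u,z)\mapsto V(u)-h(z)$ sends the sphere $S^{d+k}\subset\R^d\times\R^{k+1}$ to $\R^{d+k}$, so it has a zero $(u,z)$. The first inequality in \eqref{eq:V} excludes $z=0$. Hence $h(z/\|z\|_2)=V(u/\|z\|_2)$, and the second inequality proves the lemma.
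\end{proof}

Next we turn this topological statement into a bound on measure. It says that making $J$ small on a convex set costs a factor that is exponential in $k$, however small the measure of the set already is. We identify $\R^S$ with the vectors supported on a set $S$ of coordinates.

\begin{lemma}\label{lem:waist}
Let $|S|=s\ge k+1$, and let $A\subset\R^S$ be a symmetric convex body on which $\|v\|_*\le\varphi$. For $0<\tau\le1$,
\[
\gamma\big(A\cap\{J\le4\eta\varphi+4\tau s\}\big)\ \ge\ \tfrac12(\tau/3)^{k+1}\,\gamma(A).
\]
\end{lemma}
\begin{proof}
Let $T$ be the odd $1$-Lipschitz map that transports $\gamma$ to $\gamma(\cdot\,|A)$. Let $G$ be an $s\times(k+1)$ matrix of independent standard Gaussians. Since $\E\|G\|_{\rm op}\le\sqrt s+\sqrt{k+1}\le2\sqrt s$, the event $\|G\|_{\rm op}\le4\sqrt s$ has probability at least $1/2$. Fix a $\tau$-net of $S^k$ with at most $(3/\tau)^{k+1}$ points.

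For every $G$, Lemma~\ref{lem:BU} applied to $z\mapsto T(Gz)$ gives a point $z$ with $J(T(Gz))\le4\eta\varphi$. On the above event, a nearest net point $z'$ satisfies
\[
J(T(Gz'))\le4\eta\varphi+\sqrt s\,\|T(Gz')-T(Gz)\|_2\le4\eta\varphi+4\tau s .
\]
By the union bound, some fixed net point $z'$ satisfies this with probability at least $\frac12(\tau/3)^{k+1}$. For fixed $z'$, the vector $T(Gz')$ has law $\gamma(\cdot\,|A)$.
\end{proof}

We now alternate Lemmas~\ref{lem:waist} and~\ref{lem:par} along a binary tree of coordinate blocks.

\begin{lemma}[Image of a Faithful Map]\label{lem:cover}
Let $1\le k\le d$ and $0<\eta\le1/4$. The image of an $\eta$-faithful map $f:\B\to[-1,1]^{d+k}$ is covered by at most $e^{Cd}$ cubes of radius $C\sqrt{k/d}\;e^{18\eta L}$.
\end{lemma}
\begin{proof}
Let $H\ge0$ be the least integer such that $m:=2^{H+1}k\ge d+k$. Then $m<4d$ and $H\le\log_2(2d/k)\le\frac32L$. Append zero coordinates to $f$, so that it maps into $\R^m$. The two seminorms ignore the new coordinates, so Lemmas~\ref{lem:par}--\ref{lem:waist} hold in $\R^m$ with the same $k$.

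For $0\le j\le H$, split $\{1,\dots,m\}$ into consecutive blocks of length $s_j=2^{j+1}k$, called blocks of level $j$. Set
\[
\beta_j=4\eta+2^{-j},\qquad\varphi_0=2k,\qquad\varphi_{j+1}=\sqrt2(1+3\beta_j)\varphi_j .
\]
For each block $S$ of level $j$, we construct a symmetric convex body $A_S\subset[-1,1]^S$ on which $\|v\|_*\le\varphi_j$. At level $0$ we take $A_S=[-1,1]^S$, which has $\gamma(A_S)\ge e^{-|S|}$.

Suppose that level $j$ has been constructed, and put $A'_S=A_S\cap\{J\le\beta_j\varphi_j\}$. For $\tau=4^{-j-1}$ we have $4\tau s_j=2^{-j}\varphi_0\le2^{-j}\varphi_j$. Lemma~\ref{lem:waist} therefore gives
\begin{equation}\label{eq:loss1}
\gamma(A'_S)\ge e^{-Ck(j+1)}\gamma(A_S).
\end{equation}
If a block of level $j+1$ is the union of the blocks $S_1,S_2$ of level $j$, define
\[
A_{S_1\cup S_2}=(A'_{S_1}\times A'_{S_2})\cap\{\|v\|_*\le\varphi_{j+1}\}.
\]
The reflection $(v,v')\mapsto(v,-v')$ preserves both $\gamma$ and the product set. By Lemma~\ref{lem:par}, for each point of the product, either the point or its reflection lies in $A_{S_1\cup S_2}$. Hence
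\begin{equation}\label{eq:loss2}
\gamma(A_{S_1\cup S_2})\ge\tfrac12\gamma(A'_{S_1})\gamma(A'_{S_2}).
\end{equation}

Let $A\subset[-1,1]^m$ be the body at level $H$. There are $m/s_j$ blocks at level $j$, so \eqref{eq:loss1} and \eqref{eq:loss2} give
\[
-\ln\gamma(A)\le m+\sum_{j\ge0}\frac m{2^{j+1}k}\big(Ck(j+1)+1\big)\le Cm .
\]
In particular, $\vol(A)\ge\gamma(A)\ge e^{-Cm}$. Moreover,
\[
\varphi_H\le2k\,2^{H/2}\exp\Big(3\sum_{j<H}\beta_j\Big)\le e^6\sqrt{2km}\;e^{18\eta L}.
\]
The body $K=\varphi_HA^\circ$ contains $f(\B)$, because $\|v\|_*\le\varphi_H$ on $A$. It contains $[-\rho,\rho]^m$ for $\rho=\varphi_H/m$, because $A\subset[-1,1]^m$. By Blaschke--Santal\'o,
\[
\vol(K)/\rho^m=m^m\vol(A^\circ)\le(2\pi e)^m/\vol(A)\le e^{Cd}.
\]
Since $2\rho\le C\sqrt{k/d}\,e^{18\eta L}$, Lemma~\ref{lem:vol} finishes the proof.
\end{proof}

We can now prove Theorem~\ref{thm:lower}. Assume first that \eqref{eq:profile} holds. If $\alpha\le1/8$, apply Lemma~\ref{lem:cover} with $\eta=2\alpha$, and then Lemma~\ref{lem:fano}. In all cases we obtain
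\begin{equation}\label{eq:dich}
\alpha\ge c\qquad\text{or}\qquad\alpha e^{36\alpha L}\ge c\sqrt t,
\end{equation}
where we may take $c\le1$. In the second case, $e^{37\alpha L}-1\ge\alpha Le^{36\alpha L}\ge cL\sqrt t$. Concavity of the logarithm then gives $37\alpha L\ge c\ln(1+L\sqrt t)$. So $\alpha\gtrsim\Psi(t)$ in both cases, which proves the theorem for $\eps_0\le1$.

It remains to treat $k=1$ and $\eps_0>1$. We may assume that $\alpha\le1/32$. We show that accuracy alone forces \eqref{eq:profile} with $\eps=1$. Fix a symbol $y$, and delete from the map $x\mapsto Q(\cdot|x)-\pi$ one coordinate other than $y$. The coordinates sum to zero, so the resulting map into $[-1,1]^d$ is still $\frac1{16}$-faithful. Apply Lemma~\ref{lem:BU} to this map, with $k=0$ and $h(\pm1)=\pm e_y$. It gives $J(e_y)\le\|e_y\|_*/4$.

Let $u$ attain $J(e_y)$. Since $Q(y|x)-\pi_y\ge-\pi_y$, we have $\ip ux\ge-\pi_y-J(e_y)$ on $\B$, and so $\|u\|_2\le\pi_y+J(e_y)$. Therefore
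\[
\|e_y\|_*\le\|u\|_2+J(e_y)\le\pi_y+\tfrac12\|e_y\|_* .
\]
Thus $|Q(y|x)-\pi_y|\le2\pi_y$ for all $x$ and $y$. This is \eqref{eq:profile} with $\eps=1$, and Theorem~\ref{thm:lower} follows. \qed

\subsection{Lower Bound for Unbiased Mechanisms: Proof of Theorem~\ref{thm:linear}}

If $f$ has an approximate \emph{linear} inverse, Lemma~\ref{lem:cover} can be improved. We prove the following in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
Let $f:\B\to[-1,1]^M$. Suppose that a linear map $D:\R^M\to\R^d$ satisfies $\|Df(x)-x\|_2\le1/2$ on $\B$. Then $f(\B)$ is covered by at most $e^{Cd}$ cubes of radius $2/\sqrt{d\lambda}$.
\end{lemma}

If such a $D$ exists for the map in \eqref{eq:profile}, Lemma~\ref{lem:fano} gives $\alpha^2\gtrsim\min\{1,d^2\lambda/N\}=\min\{1,\kappa t\}$.

For a nearly unbiased mechanism, take $Da=2\eps\sum_y\pi_ya_yg(y)$. Then $Df(x)=\sum_y(Q(y|x)-Q(y|0))g(y)$, which is within $1/2$ of $x$. This proves the first claim.

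For an arbitrary scheme with $\alpha\le1/(4\sqrt d)$, let the $i$-th row of $D$ be the vector that Lemma~\ref{lem:HB} assigns to $e_i$. Then $\|Df(x)-x\|_2\le2\alpha\sqrt d\le1/2$. This proves the second claim. \qed

\section{Achievability}\label{sec:upper}

\subsection{The Companding Mechanism: Proof of Theorem~\ref{thm:upper}}

Let $\eps_0\le1$. Fix $\theta\in[0,1/2]$, put $q=2/(1-\theta)\in[2,4]$, and define
\[
\Phi(s)=\sgn(s)|s|^{1-\theta},\qquad\Phi^{-1}(s)=\sgn(s)|s|^{q/2}.
\]
We apply these maps to vectors coordinatewise. Then $\|\Phi(x)\|_q^q=\|x\|_2^2$, so $\Phi$ maps $\B$ into the unit ball of $\ell_q$. The server will estimate the mean of the vectors $\Phi(x_i)$ without bias and then apply $\Phi^{-1}$. The map $\Phi$ amplifies a coordinate of size $d^{-1/2}$ by the factor $d^{\theta/2}$. The next lemma shows that the resulting bias does not depend on $d$.

\begin{lemma}\label{lem:bias}
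For every random vector $X$ in $\B$, $\ \|\E X-\Phi^{-1}(\E\Phi(X))\|_2\le3\theta$.
\end{lemma}
\begin{proof}
For $s\ge1$ we have $|s-\Phi(s)|\le\theta s\ln s\le\theta s^2$. For $0<s\le1$ we have $|s-\Phi(s)|\le\theta\sqrt s\ln(1/s)\le\theta$. So $|s-\Phi(s)|\le\theta\max\{1,s^2\}$ for all real $s$.

Let $Z$ be a real random variable with $\E Z^2=1$, and let $a=\Phi^{-1}(\E\Phi(Z))$. Then $|a|\le1$, and
\[
|\E Z-a|\le\E|Z-\Phi(Z)|+|\Phi(a)-a|\le2\theta+\theta .
\]
By homogeneity, coordinate $j$ of the vector in the lemma is at most $3\theta(\E X_j^2)^{1/2}$ in absolute value. Square and sum over $j$.
\end{proof}

The spare symbols are used to flatten large coordinates. Put $k'=\lfloor(k-1)/2\rfloor$, $m=d+2k'\le M-1$, and $w=\lambda^{1/q}$.

\begin{lemma}\label{lem:rep}
There is a $d\times m$ matrix $D=Cw\,[\,I_d\ \ \sqrt{d/k'}\,U\,]$, with $\|U\|_{\rm op}\le1$, such that $D[-1,1]^m$ contains the unit ball of $\ell_q^d$. The second block is absent if $k'=0$.
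\end{lemma}
\begin{proof}
If $k'=0$, then $k\le2$ and $w\ge1/\sqrt2$, and the claim is clear. Otherwise $k'\ge k/4$. By Garnaev--Gluskin there is a $k'$-dimensional subspace $E$ within $\ell_\infty$-distance $C\sqrt\lambda\,\|a'\|_2$ of each $a'\in\R^d$.

Let $\|a\|_q\le1$, and let $a'$ keep only those coordinates of $a$ that exceed $w$ in absolute value. Then $\|a'\|_2^2\le w^{2-q}=w^2/\lambda$. Hence some $a''\in E$ satisfies $\|a-a''\|_\infty\le w+C\sqrt\lambda\,\|a'\|_2\le Cw$. Since $\lambda\ge1/d$, we have $\|a\|_2\le d^{1/2-1/q}\le w\sqrt d$, and so $\|a''\|_2\le Cw\sqrt d$. Kashin's representation in $E$ gives $a''=Uz$ with $\|z\|_\infty\le Cw\sqrt{d/k'}$. The decomposition $a=(a-a'')+Uz$ proves the lemma.
\end{proof}

Let $p_y=1/(4d)$ for $1\le y\le d$, and $p_y=1/(8k')$ for $d<y\le m$. Let $\bar\eps=(e^{\eps_0}-1)/(e^{\eps_0}+1)$, so that $\bar\eps\asymp\eps_0$. The scheme is given in Algorithm~\ref{alg}. For $k=1$, the matrix $D$ is a multiple of the identity, and a client needs to read only one random coordinate of its input.

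\begin{algorithm}[ht]
\caption{\textsf{COMPAND-MEAN-EST}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Client input:} $x\in\B$.
\State Let $z\in[-1,1]^m$ be the solution of $Dz=\Phi(x)$ of least Euclidean norm.
\State Send $y\in\{1,\dots,m\}$ with probability $p_y(1+\bar\eps z_y)$, and send $0$ with the remaining probability.
\State \textbf{Server input:} the number $n_y$ of messages equal to $y$, for each $y$.
\State Set $\hat z_y=\bar\eps^{-1}\big(n_y/(np_y)-1\big)$ for $1\le y\le m$.
\State Return $\hat x=\Phi^{-1}(D\hat z)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let $\nu=\sqrt{\kappa t}\,(d\lambda)^{-\theta/2}$. Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item Its mechanism is $\eps_0$-LDP and has at most $M$ symbols.
\item If $\theta=0$, the mechanism is unbiased, and the worst-case risk is at most $C\kappa t$.
\item If $N\ge d$ and $\nu\le1$, the worst-case risk is at most $(3\theta+C\nu)^2$.
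\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_0=1-\sum_{y\ge1}p_y$. Then $p_0\ge1/2\ge\sum_{y\ge1}p_y$. So each symbol $y$, including $0$, has probability between $(1-\bar\eps)p_y$ and $(1+\bar\eps)p_y$. The ratio of these bounds is $e^{\eps_0}$, which proves the first part.

Fix the inputs. Let $a=\frac1n\sum_i\Phi(x_i)$, so that $\|a\|_q\le1$, and let $\xi=D\hat z-a$. Define $G_j(y)=D_{jy}/(\bar\eps p_y)$ for $y\ge1$, and $G_j(0)=0$. If $Y_i$ is the message of client $i$, then
\[
\xi_j=\frac1n\sum_{i=1}^n\big(G_j(Y_i)-\E G_j(Y_i)\big).
\]
The rows of $U$ have Euclidean norm at most $1$. Hence
\begin{equation}\label{eq:var}
\E G_j(Y_i)^2\le\frac2{\bar\eps^2}\sum_{y=1}^m\frac{D_{jy}^2}{p_y}\lesssim\frac{w^2d}{\eps_0^2},
\qquad|G_j|\lesssim\frac{wd}{\eps_0}.
\end{equation}
With $\sigma=w\sqrt{d/N}$, independence gives $\E\xi_j^2\lesssim\sigma^2$ and $\E\xi_j^4\lesssim\sigma^4(1+d/n)$. If $\theta=0$, the error of the estimate is $\xi$. It has mean zero, also for $n=1$, and $\E\|\xi\|_2^2\lesssim d\sigma^2=\kappa t$. This proves the second part.

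For the third part, $n\ge N\ge d$, so $\E|\xi_j|^q\lesssim\sigma^q$. The mean value theorem gives
\[
|\Phi^{-1}(a_j+\xi_j)-\Phi^{-1}(a_j)|^2\le4(|a_j|+|\xi_j|)^{q-2}\xi_j^2\le8\big(|a_j|^{q-2}\xi_j^2+|\xi_j|^q\big).
\]
By H\"older's inequality, $\sum_j|a_j|^{q-2}\le d^{2/q}$. Also, $\sigma d^{1/q}=(d\lambda)^{(1-\theta)/2}\sqrt{d/N}=\nu$. Summing over $j$, we obtain
\[
\E\|\hat x-\Phi^{-1}(a)\|_2^2\lesssim\nu^2+\nu^q\le2\nu^2 .
\]
Lemma~\ref{lem:bias}, applied to the empirical distribution, shows that $\Phi^{-1}(a)$ is within $3\theta$ of the mean of the inputs.
\end{proof}

The second claim of Theorem~\ref{thm:upper} follows from part 2, with the zero decoder when $\kappa t>1$. For the first claim, combine part 3 with $r\le1$ and $d\lambda\ge d/k=e^{L-1}$. This gives
\begin{equation}\label{eq:tradeoff}
\sqrt r\ \lesssim\ \theta+\sqrt{\kappa t}\;e^{-\theta L/2}\qquad\text{for }N\ge d\text{ and }0\le\theta\le\tfrac12 .
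\end{equation}
Let $\zeta=L\sqrt{\kappa t}$, and choose $\theta=\frac2L\ln(1+\zeta)$. If $\theta>1/2$, then $\Psi(\kappa t)>1/4$, and the bound $r\le1$ suffices. This case includes $N<d$, because then $t>e^{L-1}$ and $\ln(1+\zeta)\ge\max\{\ln2,(L-1)/2\}>L/4$. Otherwise \eqref{eq:tradeoff} applies, and
\[
\sqrt r\lesssim\frac{\ln(1+\zeta)}L+\frac\zeta{L(1+\zeta)}\le2\Psi(\kappa t).
\]
This proves Theorem~\ref{thm:upper}. \qed

\begin{remark}[The $\ell_1$ and $\ell_\infty$ Balls]
The other two balls for which~\cite{GDDKS} designs mechanisms need no spare symbols beyond the first. Run Algorithm~\ref{alg} with $\theta=0$ and $m=d$. Take $D=I_d$ for the $\ell_\infty$ ball, and $D=H_d^{-1}$ for the $\ell_1$ ball, where $H_d$ is a Hadamard matrix and $d$ is a power of $2$. The first inequality in \eqref{eq:var} gives the risks $O(d^2/N)$ and $O(d/N)$. These are the orders in \cite[Theorems~7 and~5]{GDDKS}, now with $d+1$ symbols.
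\end{remark}

\subsection{Matching the Bounds: Proof of Corollaries~\ref{cor:k1} and~\ref{cor:general}}

For $\eps_0\le1$, Lemma~\ref{lem:rR} and Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\Psi(t)\lesssim\sqrt R\le3\sqrt r\lesssim\Psi(\kappa t).
\]
If $k=1$, then $\kappa=1$ and $\Psi(t)$ equals \eqref{eq:k1}. For $\eps_0>1$ we use the scheme with $\eps_0=1$ and the second claim of Theorem~\ref{thm:lower}. This proves Corollary~\ref{cor:k1}.

For general $k$, concavity gives $\Psi(\kappa t)\le\sqrt\kappa\,\Psi(t)$. If $N\le Ld^2/k$, then $L\sqrt t\ge\sqrt\kappa$. So $1+L\sqrt{\kappa t}\le(1+L\sqrt t)^2$, and $\Psi(\kappa t)\le2\Psi(t)$. If $N\ge\kappa d^3/k$, then $\kappa t\le1/d$, and Theorem~\ref{thm:linear} gives $R\gtrsim\kappa t\ge\Psi(\kappa t)^2$. This proves part 1 of Corollary~\ref{cor:general}.

In part 2, the lower bound follows by solving the second inequality of \eqref{eq:dich} for $n$, using $e^L=ed/k$. The upper bound follows from \eqref{eq:tradeoff} with $\theta=c\alpha$, together with Lemma~\ref{lem:rR}. The statement on nearly unbiased mechanisms follows from Theorems~\ref{thm:linear} and~\ref{thm:upper} and Lemma~\ref{lem:rR}. \qed

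\section{Discussion}\label{sec:disc}

Between $d+1$ and $2d$ symbols, less than one bit of communication changes the large-sample risk by a factor of order $d$. In this range, a bias of order $\theta$ reduces the variance by a factor of about $(d/k)^\theta$. The lower bound shows that no scheme gains more, apart from the constant in the exponent and the factor $\kappa$.

Three questions remain open. First, for $Ld^2/k<N<\kappa d^3/k$ our bounds on the risk can differ by the factor $\kappa\le\ln(ed)$. We expect the upper bound to be the correct one. Second, we have not identified the constant in the exponent $1-\Theta(\alpha)$, and a map other than the power law might improve it. Third, our lower bound without privacy is proved only for $k=1$.

\appendix
\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Each $x\in\B$ can be written as $Df(x)+x'/2$ with $x'\in\B$. Iterating this gives $\B\subset D[-2,2]^M$. So $D$ is onto, its kernel $E$ has dimension $k$, and
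\begin{equation}\label{eq:ker}
\operatorname{dist}_{\ell_\infty}(b,E)\le2\|Db\|_2\qquad\text{for all }b\in\R^M .
\end{equation}
Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $D$, with right singular vectors $v_1,\dots,v_d\in E^\perp$. The main step is to show that
\begin{equation}\label{eq:sing}
\sigma_j\ \ge\ \tilde\sigma_j:=c\,(j/M)^8\sqrt\lambda\qquad(1\le j\le d)
\end{equation}
for an absolute constant $c\le1$.

\paragraph{Proof of \eqref{eq:sing}.}
Put $\omega=j/M$ and $\Lambda=M\lambda$. Let $C_1\ge e$ be a sufficiently large absolute constant. The vector $v_j$ is at Euclidean distance $1$ from $E$, so \eqref{eq:ker} gives $\sigma_j\ge1/(2\sqrt M)=\sqrt\lambda/(2\sqrt\Lambda)$. This proves \eqref{eq:sing} unless
\begin{equation}\label{eq:case}
\omega^8\ge\Lambda^{-1/2}\qquad\text{and}\qquad\Lambda\ge C_1^4,
\end{equation}
which we now assume. Since also $\Lambda\ge d/k=e^{L-1}$, we have $\ln\Lambda\ge\max\{1,L-1\}\ge L/2$. Define
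\[
h=\Big\lceil\frac{32}{\omega\lambda}\Big\rceil\le\frac{64}{\omega\lambda},\qquad
s=\Big\lceil\frac{64h}{\omega^2}\Big\rceil\le\frac{65h}{\omega^2}.
\]

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_j$, and let $I=\{y:\Pi_{yy}\ge\omega/2\}$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $\omega M$, so $|I|\ge\omega M/2$. By \eqref{eq:case}, $s/|I|\le C_1/(\omega^4\Lambda)\le1$.

For each $S\subset I$ of size $s$, averaging over signs gives a sign vector $\zeta_S$ supported on $S$ such that $\ip{\Pi\zeta_S}{\zeta_S}\ge\omega s/2$. Let $b_S=\Pi\zeta_S$ and $H_S=\{y:|b_S(y)|>\omega/8\}$. Then $\|b_S\|_2\le\sqrt s$ and $|H_S|\le64s/\omega^2$. If another such set $S'$ has $|S'\cap H_S|<h$, then
\[
|\ip{b_S}{\zeta_{S'}}|\le\omega s/8+\sqrt{hs}\le\omega s/4 .
\]
For a uniformly random $S'\subset I$ of size $s$,
\[
\Pr\big[|S'\cap H_S|\ge h\big]\le\binom sh\Big(\frac{|H_S|}{|I|}\Big)^h
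\le\Big(\frac{es|H_S|}{h|I|}\Big)^h\le\Big(\frac{C_1}{\omega^8\Lambda}\Big)^h\le\Lambda^{-h/4}.
\]
We can therefore choose sets $S_1,S_2,\dots$ greedily, at least $\Lambda^{h/4}$ of them, such that
\[
\ip{b_{S_{i'}}-b_{S_i}}{\zeta_{S_{i'}}}\ge\omega s/4\qquad\text{whenever }i<i' .
\]

Let $\|b\|_{(s)}$ be the average of the $s$ largest absolute values of the coordinates of $b$. This is a norm, and $\|b\|_{(s)}\le\min\{\|b\|_\infty,\|b\|_2/\sqrt s\}$. In this norm, the vectors $b_{S_i}$ lie in the unit ball and are $\omega/4$-separated. By \eqref{eq:ker}, each is within $2\sigma_j\sqrt s$ of $E$.

Suppose that $2\sigma_j\sqrt s\le\omega/16$. Then the ball of radius $2$ in the $k$-dimensional space $E$ contains at least $\Lambda^{h/4}$ points that are $\omega/8$-separated. Comparing volumes gives $\Lambda^{h/4}\le(33/\omega)^k$. But $\lambda\le L/k$, so
\[
\frac h4\ln\Lambda\ge\frac{4L}{\omega\lambda}\ge\frac{4k}\omega>k\ln\frac{33}\omega,
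\]
a contradiction. Hence $\sigma_j\ge\omega/(32\sqrt s)\gtrsim\omega^{5/2}\sqrt\lambda$, which proves \eqref{eq:sing}.

\paragraph{The covering.}
Let $\Pi_E$ be the orthogonal projection onto $E$, and consider the ellipsoid
\[
K=\Big\{b\in\R^M:\ \sum_{j=1}^d\tilde\sigma_j^2\ip b{v_j}^2+\frac{\|\Pi_Eb\|_2^2}M\le4\Big\}.
\]
It contains $f(\B)$, by \eqref{eq:sing} and the bounds $\|Df(x)\|_2\le3/2$ and $\|f(x)\|_2^2\le M$. It contains $[-\rho,\rho]^M$ for $\rho=\Lambda^{-1/2}$, because $\tilde\sigma_j^2\le\lambda$ and $1/M\le\lambda$. The Euclidean unit ball of $\R^M$ has volume at most $(2\pi e/M)^{M/2}$, so
\[
\frac{\vol(K)}{\rho^M}\le C^M\,\Lambda^{k/2}\prod_{j=1}^d\Big(\frac Mj\Big)^8\le e^{Cd}.
\]
Here we used $M^d/d!\le e^M$, $\Lambda\le2dL/k\le e^{2L}$, and $kL\le d$. Since $2\rho\le2/\sqrt{d\lambda}$, Lemma~\ref{lem:vol} proves Lemma~\ref{lem:linear}. \qed

\end{document}
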